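# The Price of Optimal Depth: Sharp Size Exponents for Representations of High-Dimensional Polynomials by Deep Neural Networks with Rectified Power Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of rectified power units (RePU) with power $s$ needs at least $\log_s n$ hidden layers to represent a polynomial of degree $n$. In one dimension, the PowerNets of Li, Tang and Yu attain this depth up to one layer, with linear size. We determine the cost of approaching the same depth in high dimensions. Suppose that a polynomial of degree $n$, in any number of variables, is represented by a network with $N$ nodes and arbitrary depth. For every $L\ge\log_s n$ we represent it with $L$ hidden layers of width $(nN)^{\mathcal O(\chi)}$, where $\chi=1+\log_2\min\{n,\,L/(L-\log_s n)\}$. The exponent has order $\log n$ when $n=s^L$, falls to $\log\log n$ with one more layer, and is bounded at depth $(1+\varepsilon)\log_s n$. For all $n$ and $L$, this order is optimal among conversions that increase the path norm by at most a polynomial in $N$. The lower bound allows weights of both signs, and uses Baker's theorem on linear forms in logarithms. For arithmetic circuits, the construction lowers the leading constant in the multiplicative depth of the Valiant–Skyum–Berkowitz–Rackoff theorem to $1+\varepsilon$. For monotone circuits, we show that $1+o(1)$ is impossible.

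## 1. Introduction

Many approximation theorems for deep neural networks are proved by emulating polynomials. With rectified linear units the emulation is approximate, and its cost depends on the accuracy [1]. With the rectified power unit
$$\sigma_s(x)=\max\{0,x\}^s,\qquad 2\le s\in\mathbb N,$$
it can be exact [2, 3]. A $\sigma_s$ network with $L$ hidden layers is piecewise polynomial of degree at most $s^L$. Hence degree $n$ requires $L\ge\lceil\log_s n\rceil$, which we call the optimal depth.

Li, Tang and Yu [4] represent every univariate polynomial of degree $n$ with $\lfloor\log_s n\rfloor+1$ hidden layers and $\mathcal O(s^2n)$ nodes. They observe that one further layer reduces their node count to $\mathcal O(n)$. In $d$ variables they use $d\lceil\log_s n\rceil+1$ hidden layers and $\mathcal O\big(\binom{n+d}{d}\big)$ nodes. He, Mao and Xu [5] reach the optimal depth $L$ in every dimension, with width $2(s^L+1)^d$.

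These multivariate sizes are governed by the number of monomials. When $d$ is large, the polynomials one can work with have far shorter descriptions, for instance as compositions or tensor networks. This leads to the question of whether a polynomial that has *some* small network also has a small network of nearly optimal depth, and how much each extra layer saves.

Algebraic complexity theory gives two partial answers. The theorem of Valiant, Skyum, Berkowitz and Rackoff [6], see also [7], turns a network with $N$ nodes into one with $(nN)^{\mathcal O(1)}$ nodes and $C\log_s n$ layers. The proofs known to us give a constant $C>1$. Passing through algebraic branching programs, as in [8], gives the optimal depth with $(nN)^{\mathcal O(\log n)}$ nodes.

In this paper we determine the trade-off between these two results. For integers $n\ge2$ and $L\ge\log_s n$, put
$$\Delta=L-\log_s n,\qquad \chi=\chi(n,L)=1+\log_2\min\{n,\ L/\Delta\},\tag{1.1}$$
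with $L/0=\infty$. We construct networks with $L$ hidden layers and width $(nN)^{\mathcal O(\chi)}$ (Theorem 1). We prove that this exponent has the optimal order if the path norm, which measures cancellation inside the network, may grow only polynomially in $N$ (Theorems 2 and 3). The main cases are as follows.

| Hidden layers | Order of the size exponent |
|---|---|
| $\log_s n$, with $n$ a power of $s$ | $\log n$ |
| $\lceil\log_s n\rceil+1$ | $\log\log n$ |
| $\lceil\log_s n\rceil+k$, with $k\ge1$ | $\log(2+k^{-1}\log_s n)$ |
| $\lceil(1+\varepsilon)\log_s n\rceil$, with $n$ large | $\log(2+1/\varepsilon)$ |

So the first extra layer, which saves a factor $s^2$ in [4], can reduce the exponent exponentially in high dimensions. We also show that, at the optimal depth, networks of the type used in [4] suffer large cancellation in the output layer whatever their size (Theorem 4).

The proofs build on several earlier ideas. The construction starts from the normal form of [6] and expands factors repeatedly, as Tavenas [7] does. Balancing two quantities at once in a recursive partition is familiar from the graph layouts of Bhatt and Leighton [9].

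The lower bound uses the parse trees of Jerrum and Snir [10]. The closest earlier result is that of Hrubeš and Yehudayoff [11]. They relate cuts in a tree to digit expansions, and so separate monotone circuits from monotone branching programs. Our monotone lower bound at $\Delta=0$ is in substance their argument. Similar graph polynomials are studied for monotone circuits in [12], and in [13] for bounded depth with unbounded fan-in. The obstruction for $\Delta>0$ is related to a theorem of Hong, Mehlhorn and Rosenberg [14]: embedding a complete ternary tree with $n$ vertices in a complete binary tree with expansion below two needs dilation $\Omega(\log\log\log n)$. To our knowledge, the matching bounds over the whole range of $\Delta$ are new, as are the lower bounds for weights of both signs.

Section 2 gives the construction and Section 3 the lower bounds. Section 4 is a summary. An arithmetic lemma about cuts in trees is proved in the appendix.

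## 2. Realizations of polynomials near the optimal depth

The power $s\ge2$ is fixed. Unless stated otherwise, constants depend only on $s$. The letter $L$ counts hidden layers, whereas [4] also counts the output layer.

**Definition 1.** In a *$\sigma_s$ network*, each hidden node applies $\sigma_s$ to an affine function of the preceding layer. In a *product network*, each hidden node multiplies $s$ affine functions of the preceding layer, called its *factors*. In both cases layer $0$ is the input $\boldsymbol x\in\mathbb R^d$, and the output is an affine function of the last hidden layer. We write $\Phi(\boldsymbol x)$ for the output of a network $\Phi$, and $N(\Phi)\ge1$ for its number of hidden nodes. A network is *monotone* if all its weights and biases are nonnegative.

**Definition 2.** Let $|\Phi|$ be obtained from $\Phi$ by replacing every weight and bias by its absolute value. The *path norm* of $\Phi$ is
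$$\|\Phi\|=|\Phi|(1,\dots,1).$$

For rectified linear units this formula gives the $\ell_1$ path norm of [15]. If a product network $\Psi$ represents $f$, the coefficients of $|\Psi|(\boldsymbol x)$ dominate the absolute values of those of $f$. Thus $\|\Psi\|$ is at least the sum of the absolute values of the coefficients of $f$, with equality when $\Psi$ is monotone. The ratio of these two numbers measures how much cancels when $\Psi$ is expanded.

### 2.1. Basic properties of product networks

**Lemma 1.**

(i) If a $\sigma_s$ network $\Phi$ agrees with a polynomial $f$ on a nonempty open set, then $f$ is represented by a product network $\Psi$ with the same layer widths and $\|\Psi\|\le\|\Phi\|$.

(ii) A product network can be *normalized*, so that in every factor the absolute values of the weights and the bias sum to $1$. This preserves its output, its layer widths and its path norm.

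(iii) A product network $\Psi$ with $L$ hidden layers has the same output on $\mathbb R^d$ as a $\sigma_s$ network $\Phi$ with $L$ hidden layers, each $2^s$ times as wide, and with $\|\Phi\|\le4^{s^L}\|\Psi\|$.

*Proof.* (i) Process the nodes layer by layer. On the current open set, the argument $z$ of the next node is a polynomial. If $z>0$ somewhere on this set, shrink the set so that $z>0$ throughout, and replace the node by the product $z\cdots z$. Otherwise replace it by a product with zero weights and biases. The final network agrees with $f$ on an open set, hence everywhere. Setting weights to zero cannot increase the path norm.

(ii) Let $\alpha_\nu$ be the value of node $\nu$ in $|\Psi|$ at $(1,\dots,1)$. If $\alpha_\nu=0$, the node vanishes identically, and we replace it by $1\cdots1$ with zero outgoing weights. Otherwise divide each factor by its value in $|\Psi|$ at $(1,\dots,1)$, and multiply the outgoing weights by $\alpha_\nu$. Every node and factor of $|\Psi|$ then has value $1$ at this point, which gives the claim.

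(iii) Normalize $\Psi$. The polarization identity, together with $z^s=\sigma_s(z)+(-1)^s\sigma_s(-z)$, gives
$$y_1\cdots y_s=\frac1{2^{s-1}s!}\sum_{\epsilon\in\{\pm1\}^s}\epsilon_1\cdots\epsilon_s\,\sigma_s(\epsilon_1y_1+\dots+\epsilon_sy_s).\tag{2.1}$$
Replace each node using (2.1), and merge consecutive affine maps. Let $B_j\ge1$ bound the value, in $|\Phi|$ at $(1,\dots,1)$, of each sum (2.1) in layer $j$ with its signs removed. We may take $B_0=1$ and $B_j=4^{s-1}B_{j-1}^s$, because $2s^s/s!\le4^{s-1}$. Hence $B_L=4^{s^L-1}$. The absolute values of the output weights and bias of the normalized $\Psi$ sum to $\|\Psi\|$, so $\|\Phi\|\le B_L\|\Psi\|$. ∎

### 2.2. A balanced system of polynomials

Fix a product network $\Psi$ with $N$ nodes, and regard its weights and biases $\boldsymbol w$ as indeterminates. Call a coefficient *admissible* if it is a polynomial in $\boldsymbol w$ with nonnegative integer coefficients. An *admissible combination* is a linear combination with such coefficients. Let $f_k$ be the part of $\Psi(\boldsymbol x)$ that is homogeneous of degree $k$ in $\boldsymbol x$.

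The next lemma is the normal form of [6], see also [7]. We include the proof because we need admissibility.

**Lemma 2.** There is a set $\mathcal G$ of fewer than $(2snN)^2$ *symbols* with the following properties.

(i) Each $g\in\mathcal G$ has a degree $|g|\in\{1,\dots,n\}$. It stands for a homogeneous polynomial of that degree, possibly zero, with admissible coefficients. The parts $f_1,\dots,f_n$ are symbols.

(ii) If $|g|\ge2$, then $g$ is an admissible combination of products of at most five symbols. In each product the degrees sum to $|g|$, and none exceeds $|g|/2$.

*Proof.* 1) Break each node into $s-1$ binary multiplications. Let $\mathcal H$ consist of the homogeneous parts of degrees $1,\dots,n$ of their operands and of the output. Then $|\mathcal H|\le2snN$. We have
$$(ab)_k=a_0b_k+a_kb_0+\sum_{0<i<k}a_ib_{k-i}.$$
By induction along the computation, every $p\in\mathcal H$ with $|p|\ge2$ can therefore be written as
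$$p=\sum_{u,v\in\mathcal H}c^p_{uv}\,uv,\qquad |u|+|v|=|p|,\quad |v|\le|u|,$$
with admissible $c^p_{uv}$.

2) Define a matrix $E$, indexed by $\mathcal H$, by $E_{pu}=\sum_vc^p_{uv}v$, with zero rows when $|p|=1$. It is nilpotent. Put $[g:h]=\sum_{r\ge0}(E^r)_{gh}$. This is homogeneous of degree $|g|-|h|$ if $|g|>|h|$. Otherwise it equals $1$ for $g=h$ and $0$ for $g\ne h$. Let $\mathcal G$ consist of $\mathcal H$ and all $[g:h]$ with $|g|>|h|$. Then (i) and the bound on $|\mathcal G|$ hold.

Degrees strictly decrease along a path in $E$. A path from degree above $k$ to degree at most $k$ therefore crosses this threshold exactly once. It follows that
$$g=\sum_{|u|\le k<|p|}\sum_v c^p_{uv}\,[g:p]\,v\,u\qquad(1\le k<|g|),\tag{2.2}$$
$$[g:h]=\sum_{|u|\le k<|p|}\sum_v c^p_{uv}\,[g:p]\,v\,[u:h]\qquad(|h|\le k<|g|).\tag{2.3}$$

3) For $g\in\mathcal H$, take $k=\lfloor|g|/2\rfloor$ in (2.2). All three factors have degree at most $|g|/2$.

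For $[g:h]$ of degree $D\ge2$, take $k=|h|+\lfloor D/2\rfloor$ in (2.3). In a nonzero term, both brackets have degree at most $D/2$, and $|v|\le D$. If $|v|\ge2$, expand $v$ as in the first case. Dropping factors of degree zero proves (ii). ∎

### 2.3. Realizations with a prescribed number of layers

Used directly, Lemma 2 spends a product of five factors on halving the degree. We need a product of $s$ factors to divide the degree by almost $s$. To achieve this, we let the network compute short products of symbols.

A *word* is a finite list of symbols. Its value is their product, and its degree is the sum of their degrees. The empty word has value $1$. For an integer $t\ge1$, put $K=10st$ and
$$\psi(D)=\begin{cases}\lceil D/s\rceil,& D<2^t,\\ \lfloor(1/s+2^{-t})D\rfloor,& D\ge2^t.\end{cases}$$
Let $\mathcal W(D)$ be the set of words of length at most $K$ and degree at most $D$. The point of the following lemma is that the bound $K$ on the length is preserved.

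**Lemma 3.** For every integer $D\ge1$, each word in $\mathcal W(D)$ is an admissible combination of products of $s$ words in $\mathcal W(\psi(D))$.

*Proof.* 1) Sort the symbols of the word so that $|g_1|\ge|g_2|\ge\cdots$. Reserve the first $s$ symbols, or all of them if there are fewer. Deal the others into $s$ piles, pile $i$ receiving $g_{s+i},g_{2s+i},\dots$. Each pile has at most $K/s$ symbols. Since
$$|g_{js+i}|\le\frac1s\big(|g_{(j-1)s+1}|+\dots+|g_{js}|\big),$$
the degree $p_i$ of pile $i$ is at most $D/s$.

2) Put $z_0=0$ and $z_i=z_{i-1}+\lceil D/s\rceil-p_i$ for $1\le i\le s$. Lay out the reserved symbols as consecutive intervals starting at $0$, with lengths equal to their degrees. They fit into $[0,z_s]$. Call the integers $z_1,\dots,z_{s-1}$ *marks*.

Perform $t$ rounds of the following operation. Take each symbol whose interval has a mark in its interior. Its degree is at least two, so we can expand it by Lemma 2(ii). In each term of the expansion, subdivide its interval among the new symbols. Later rounds are carried out separately in each term.

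A round replaces at most $s-1$ symbols. Every resulting term therefore has at most $s+4(s-1)t\le5st$ reserved symbols. If a final symbol has a mark in its interior, so did all its ancestors. Its degree was then at least halved in each round, and is at most $2^{-t}D$.

3) In each term, add to pile $i$ the reserved symbols whose left endpoints lie in $[z_{i-1},z_i)$. The pile now has length at most $K/s+5st\le K$.

Its degree is at most $\lceil D/s\rceil\le\psi(D)$, unless the last symbol added has $z_i$ in its interior. In that case $D\ge2^t$, and the symbol extends beyond $z_i$ by at most $2^{-t}D-1$. The degree is then an integer not exceeding
$$\lceil D/s\rceil+2^{-t}D-1\le(1/s+2^{-t})D.$$
So all $s$ piles belong to $\mathcal W(\psi(D))$. ∎

**Theorem 1.** There is a constant $C$ such that the following holds for all integers $d\ge1$, $n\ge2$ and $L\ge\log_s n$, and every polynomial $f$ on $\mathbb R^d$ of degree at most $n$.

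(i) Let a product network $\Psi$ with $N$ nodes and any depth represent $f$. Then $f$ is represented by a product network $\Psi'$ with $L$ hidden layers, width at most $(nN)^{C\chi}$, and $\|\Psi'\|\le\|\Psi\|$. If $\Psi$ is monotone, so is $\Psi'$.

(ii) Let a $\sigma_s$ network $\Phi$ with $N$ nodes and any depth represent $f$ on a nonempty open set. Then $f$ is represented on $\mathbb R^d$ by a $\sigma_s$ network $\Phi'$ with $L$ hidden layers, width at most $(nN)^{C\chi}$, and $\|\Phi'\|\le4^{s^L}\|\Phi\|$.

*Proof.* By Lemma 1, part (ii) follows from part (i) after enlarging $C$. To prove (i), put
$$t=\lceil\chi+\log_2s\rceil,\qquad n_0=n,\qquad n_{i+1}=\psi(n_i).\tag{2.4}$$

1) We show that $n_L\le1$. If the minimum in (1.1) equals $n$, then $n<2^t$, and $n_L=\lceil n/s^L\rceil=1$.

Otherwise $s2^{-t}\le\Delta/(2L)$, so
$$(1+s2^{-t})^L\le e^{\Delta/2}\le s^\Delta.$$
Let $i\le L$ be the first index with $n_i<2^t$, or let $i=L$ if there is none. Then $n_i\le ns^{\Delta-i}=s^{L-i}$. Every later step divides by $s$ and rounds up, so $n_L\le1$.

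2) For $1\le j\le L$, give layer $j$ one node for each $s$-tuple of words in $\mathcal W(n_{L-j+1})$. The node computes the product of their values.

This defines a product network with admissible weights. Indeed, the words in $\mathcal W(n_L)$ are affine functions of the input. For $j\ge1$, Lemma 3 expresses every word in $\mathcal W(n_{L-j})$ as an admissible combination of the nodes of layer $j$. Since $f_1,\dots,f_n\in\mathcal W(n_0)$, we can take $f_0+f_1+\dots+f_n$ as the output. The width is at most
$$(|\mathcal G|+1)^{sK}\le(2snN)^{20s^2t}\le(nN)^{C\chi}.$$

3) Call this network $\Psi'_{\boldsymbol w}$. For every value of $\boldsymbol w$, it computes the part of $\Psi_{\boldsymbol w}(\boldsymbol x)$ of degree at most $n$. At the given weights this is $f$. An admissible coefficient $q$ satisfies $|q(\boldsymbol w)|\le q(|\boldsymbol w|)$, and hence
$$\|\Psi'_{\boldsymbol w}\|\le\Psi'_{|\boldsymbol w|}(1,\dots,1)\le\Psi_{|\boldsymbol w|}(1,\dots,1)=\|\Psi\|.$$
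If $\boldsymbol w\ge0$, all the new weights are nonnegative. ∎

The construction is collected in Algorithm 1.

> **Algorithm 1.** Reduce_Depth$(\Phi,n,L)$
>
> **Input:** a $\sigma_s$ network $\Phi$ for a polynomial of degree at most $n$, and $L\ge\log_s n$.
>
> **Output:** a $\sigma_s$ network with $L$ hidden layers for the same polynomial.
>
> 1. Convert $\Phi$ to a product network by Lemma 1(i).
> 2. Form the symbols and their expansions by (2.2) and (2.3).
> 3. Compute $t$ and $n_0,\dots,n_L$ by (2.4).
> 4. For $j=1,\dots,L$, form the products of $s$ words in $\mathcal W(n_{L-j+1})$, and obtain $\mathcal W(n_{L-j})$ from them by Lemma 3.
> 5. Form the output $f_0+\dots+f_n$, normalize, and replace each product by (2.1).

**Remark 1.** If $L=\lceil(1+\varepsilon)\log_s n\rceil$, then $L/\Delta\le1+1/\varepsilon$, so the width is $(nN)^{\mathcal O(\log(2+1/\varepsilon))}$. The construction in (i) uses only a sequence of binary multiplications of affine combinations, and it never subtracts or divides. With $s=2$, it therefore applies to division-free arithmetic circuits over any commutative ring. A circuit of size $M$ for a polynomial of degree $n$ has an equivalent circuit with binary multiplications, multiplicative depth $\lceil(1+\varepsilon)\log_2n\rceil$, and size $(nM)^{\mathcal O(\log(2/\varepsilon))}$, for $0<\varepsilon\le1$.

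## 3. Lower bounds for high-dimensional polynomials

### 3.1. Tree polynomials

A layer divides the degree into $s$ parts. We choose a polynomial that is easy to divide into $b:=s+1$ parts.

Define a rooted tree $T_n$ with $n$ vertices recursively. Divide the $n-1$ vertices other than the root into $b$ groups whose sizes differ by at most one. Each nonempty group, of size $k$, forms a copy of $T_k$ attached to the root. Let $V$ be the vertex set of $T_n$. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$.

Let $n,m\ge2$. To each vertex $v$ we attach a *block* of variables $x_{v,a}$, one for each labelling $a$ of the edges at $v$ by $\{1,\dots,m\}$. There are $d\le nm^{s+2}$ variables in all. For a labelling $\lambda$ of all edges, let $\lambda|_v$ be its restriction to the edges at $v$. Put
$$\boldsymbol x^\lambda=\prod_{v\in V}x_{v,\lambda|_v},\qquad f_{n,m}=\sum_\lambda\boldsymbol x^\lambda.\tag{3.1}$$
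This polynomial has degree $n$. It has $m^{n-1}$ monomials, each with coefficient $1$.

**Lemma 4.** A monotone product network with $n-1$ hidden layers and at most $n^2m^{s+2}$ nodes represents $f_{n,m}$.

*Proof.* Keep $d$ values $z_{v,a}$, initially equal to $x_{v,a}$. Process the edges from the leaves upwards, one in each layer. For an edge $e$ from $v$ to its child $u$, update
$$z_{v,a}\leftarrow z_{v,a}\sum_{a':\,a'(e)=a(e)}z_{u,a'},$$
and copy the other values. Unused factors are set to $1$. At the end, the values at the root sum to $f_{n,m}$. ∎

The property of $T_n$ that we need is the following.

**Lemma 5.** There is a constant $c_1>0$ such that the following holds for all $n\ge2$ and $L\ge\log_s n$.

(i) Let $S_1,\dots,S_L\subseteq V$ satisfy $S_L=V$, $|S_j|\le s^j$ for all $j$, and $|S_{j-1}|\ge|S_j|/s$ for $j\ge2$. Then $|\partial S_j|\ge c_1\chi-1$ for some $j$.

(ii) If $|S|=n/s$, then $|\partial S|\ge\frac12\log_bn-1$.

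The proof is given in the appendix.

### 3.2. Optimality of the size exponent

**Theorem 2.** Let $\Phi$ be a $\sigma_s$ network or a product network, with $L$ hidden layers and arbitrary real weights. If $\Phi$ represents $f_{n,m}$ on a nonempty open set, then
$$N(\Phi)\cdot\frac{\|\Phi\|}{m^{n-1}}\ \ge\ \frac{m^{c_1\chi-1}}{4s^L}.\tag{3.2}$$

*Proof.* By Lemma 1, it suffices to treat a normalized product network $\Psi$. Write $N=N(\Psi)$, $\kappa=c_1\chi-1$ and $\eta=2Nm^{-\kappa}$.

1) *A random monomial.* Every factor in $|\Psi|$ is a convex combination of the preceding layer and the constant $1$. So is the output divided by $\|\Psi\|$. Read these coefficients as probabilities, and choose one term of the output. Whenever a hidden node is chosen, choose one term from each of its $s$ factors. All choices are independent, including those made at repeated visits to a node.

Let $X$ be the product of the input variables reached. The probability that $X$ equals a given monomial is its coefficient in $|\Psi|(\boldsymbol x)$ divided by $\|\Psi\|$. Hence
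$$\Pr(X=\boldsymbol x^\lambda)\ge1/\|\Psi\|\qquad\text{for every }\lambda.\tag{3.3}$$

The choices form an $s$-ary tree. A *position* in it is a string $\pi$ over $\{1,\dots,s\}$ of length less than $L$, so there are fewer than $s^L$ positions. Position $\pi$ is occupied by a node of layer $L-|\pi|$, unless a constant was chosen at or above it. For an occupied position write $X=X_\pi X^\pi$, where $X_\pi$ collects the variables reached below $\pi$. Given that node $\nu$ occupies $\pi$, the monomials $X_\pi$ and $X^\pi$ are independent. The conditional law $\mu_\nu$ of $X_\pi$ depends only on $\nu$.

2) *Signatures.* Consider a monomial that is the product of exactly one variable from the block of each vertex in a set $S$. Its *signature* is $(S,a)$, where $a$ gives each edge of $\partial S$ the label specified by the variable at its endpoint in $S$.

Call $(\nu,S,a)$ *frequent* if $|\partial S|\ge\kappa$ and the signature $(S,a)$ has $\mu_\nu$-probability at least $\eta$. There are at most $N/\eta$ frequent triples. Such a triple *covers* a labelling $\lambda$ if $\lambda$ agrees with $a$ on $\partial S$. It covers at most a fraction $m^{-\kappa}$ of all labellings. By the choice of $\eta$, at least half of the labellings are uncovered.

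3) *Uncovered labellings are unlikely.* Suppose that $X=\boldsymbol x^\lambda$ with $\lambda$ uncovered. Starting at the top position, repeatedly pass to a child $\pi$ for which $X_\pi$ has the largest degree. The vertex sets of these monomials satisfy the hypotheses of Lemma 5(i). One of them therefore has a signature $(S,a)$ with $|\partial S|\ge\kappa$. Since $\lambda$ is uncovered, the corresponding triple is not frequent.

Thus the following event $\mathcal E_\pi$ occurs for some position $\pi$: a node $\nu$ occupies $\pi$, the monomial $X$ occurs in $f_{n,m}$, and the signature of $X_\pi$ has $\mu_\nu$-probability less than $\eta$.

Now fix $\pi$, and condition on $\nu$ and $X^\pi$. At most one signature $(S,a)$ of $X_\pi$ allows $X$ to be a monomial of $f_{n,m}$. Indeed, $S$ must consist of the vertices whose blocks are absent from $X^\pi$, and $a$ must agree with the labels that $X^\pi$ gives to $\partial S$. By conditional independence, $\Pr(\mathcal E_\pi)\le\eta$.

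Summing over the positions and using (3.3), we obtain
$$\frac{m^{n-1}}{2\|\Psi\|}\le s^L\eta=2s^LNm^{-\kappa}.$$
This is (3.2). ∎

To compare Theorems 1 and 2, we define the best possible exponent.

**Definition 3.** Let $\gamma_s(n,L)$ be the infimum of all $\gamma\ge0$ for which there is a constant $B=B(s,n,L,\gamma)$ with the following property. Whenever a $\sigma_s$ network $\Phi$, of any depth and input dimension, represents a polynomial of degree at most $n$, some $\sigma_s$ network $\Phi'$ with $L$ hidden layers represents the same polynomial and satisfies
$$N(\Phi')\le B\,N(\Phi)^\gamma,\qquad\|\Phi'\|\le B\,N(\Phi)^\gamma\,\|\Phi\|.$$

**Theorem 3.** There are constants $c,C>0$, depending only on $s$, such that for all $n\ge2$ and $L\ge\log_s n$,
$$c\,\chi(n,L)\le\gamma_s(n,L)\le C\,\chi(n,L).$$

*Proof.* The upper bound is Theorem 1(ii). For the lower bound, let $\gamma$ have the property in Definition 3.

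By Lemmas 4 and 1(iii), $f_{n,m}$ has a $\sigma_s$ network with at most $2^sn^2m^{s+2}$ nodes and path norm at most $4^{s^{n-1}}m^{n-1}$. Convert it to $L$ hidden layers, apply (3.2), and let $m\to\infty$. This gives
$$2(s+2)\gamma\ge c_1\chi-1.$$

Also $\gamma\ge1$. Indeed, $x_1^2+\dots+x_d^2$ has a network with $2^sd$ nodes. Every network for it has at least $d$ nodes in its first layer, since otherwise its output would be constant along a line. The two inequalities give $(2s+5)\gamma\ge c_1\chi$. ∎

For monotone product networks the path norm disappears from (3.2). We can then let the degree grow polynomially with the size.

**Corollary 1.** Let $n=s^\ell$ with $\ell\in\mathbb N$, and let $0\le k\le\ell$. The polynomial $f_{n,n}$ has a monotone product network with at most $n^{s+4}$ nodes. The least number $M_k$ of nodes in a monotone product network for it with $\ell+k$ hidden layers satisfies
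$$\tfrac14n^{c_1\chi-3}\le M_k\le n^{C\chi},\qquad\chi=\chi(n,\ell+k).$$
In particular, $M_0=n^{\Theta(\log n)}$ and $M_1=n^{\Theta(\log\log n)}$. Moreover, $M_k$ is polynomially bounded in $n$ if and only if $k=\Omega(\ell)$.

*Proof.* The upper bounds follow from Lemma 4 and Theorem 1(i). A monotone product network for $f_{n,n}$ has path norm $n^{n-1}$, and $s^{\ell+k}\le n^2$. The lower bound now follows from (3.2). Finally, $\chi=1+\log_2n$ for $k=0$, and $\chi=1+\log_2(1+\ell/k)$ for $k\ge1$. ∎

Monotone circuits can be arranged in layers at polynomial cost. So for monotone circuits, $\varepsilon$ in Remark 1 cannot tend to zero while the size stays polynomial.

**Remark 2.** We claim no lower bound on size when the path norm is unrestricted. An algebraic branching program of size $M$ for a polynomial of degree $n$ gives a network of optimal depth with $(nM)^{\mathcal O(1)}$ nodes: multiply the transition matrices of its homogeneous parts $s$ at a time. An unbounded exponent in the unrestricted setting would therefore show that branching programs cannot simulate circuits with overhead polynomial in size and degree. This is a major open problem.

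### 3.3. Cancellation at the optimal depth

When $n=s^L$, we can bound the actual size of the terms in the output layer, and we can allow an approximation error. In [4], and in (2.1), the units occur in pairs $\sigma_s(z)+(-1)^s\sigma_s(-z)=z^s$. A network of such pairs with $L$ hidden layers has an output of the form
$$g=a_0+\sum_\nu a_\nu z_\nu^s,\qquad z_\nu\text{ a polynomial of degree at most }n/s.\tag{3.4}$$
Let $\|\cdot\|_p$ be the $L^p$ norm for the uniform probability measure on $[-1,1]^d$.

**Theorem 4.** Let $n=s^L$ and $f=f_{n,m}$. If $g$ has the form (3.4), with any finite number of terms, and $\|f-g\|_2\le\frac12\|f\|_2$, then
$$\sum_\nu\|a_\nu z_\nu^s\|_1\ \ge\ \tfrac12\,s^{-n/2}\,m^{\frac14\log_bn-\frac12}\,\|f\|_2.$$

*Proof.* Since $f$ is homogeneous, we may rescale the variables to have variance $1$. Multilinear monomials are then orthonormal. If $u$ is a multilinear monomial and $\deg q\le\deg u$, then $\mathbb E[uq]$ is the coefficient of $u$ in $q$.

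Let $\deg z\le n/s$. For $|S|=n/s$, let $z_S$ be the part of $z$ whose monomials contain exactly one variable from the block of each vertex of $S$. Then
$$\mathbb E[fz^s]=\sum_{(S_1,\dots,S_s)}\mathbb E[f\,z_{S_1}\cdots z_{S_s}],$$
where the sum is over the at most $s^n$ ordered partitions of $V$ into sets of size $n/s$.

Arrange the coefficients of $f$ in a matrix, with rows indexed by the monomials on $S_1$ and columns by those on $V\setminus S_1$. Apart from zero rows and columns, it is a direct sum of $m^{|\partial S_1|}$ all-ones matrices of equal shape, one for each labelling of $\partial S_1$. Its spectral norm is therefore $m^{-|\partial S_1|/2}\|f\|_2$. With $\kappa=\frac12\log_bn-1$, Lemma 5(ii) gives
$$|\mathbb E[f\,z_{S_1}\cdots z_{S_s}]|\le m^{-\kappa/2}\|f\|_2\prod_{i=1}^s\|z_{S_i}\|_2.$$
By the inequalities of Cauchy–Schwarz, Bessel and Jensen,
$$\sum_{(S_1,\dots,S_s)}\prod_{i=1}^s\|z_{S_i}\|_2\le s^{n/2}\Big(\sum_{|S|=n/s}\|z_S\|_2^2\Big)^{s/2}\le s^{n/2}\|z\|_2^s\le s^{n/2}\|z^s\|_1.$$
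Since $\mathbb Ef=0$, we conclude that
$$\tfrac12\|f\|_2^2\le\mathbb E[fg]\le s^{n/2}m^{-\kappa/2}\|f\|_2\sum_\nu\|a_\nu z_\nu^s\|_1.\qquad∎$$

For fixed large $n=s^L$ and $m\to\infty$, such a network therefore has either $m^{\Omega(\log n)}$ terms in its output layer, or a term that is $m^{\Omega(\log n)}$ times larger than the target.

## 4. Summary

Every polynomial of degree $n$ that has a small RePU network also has one with $\lceil(1+\varepsilon)\log_s n\rceil$ hidden layers, in any dimension, at polynomial cost in size. Closer to the optimal depth, the size exponent of our construction is $\mathcal O(\chi(n,L))$. Among conversions that increase the path norm at most polynomially, this order is optimal for every degree and every feasible depth. At $n=s^L$, one extra layer changes it from $\log n$ to $\log\log n$.

We have not optimized the constants in the exponents or their dependence on $s$. The exponent for networks with unrestricted cancellation is not determined here.

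## Appendix

We prove Lemma 5. Write $\langle y\rangle$ for the distance from $y$ to the nearest integer, and recall that $b=s+1$. We first show that a set with a small boundary cannot have relative size close to any of the numbers $b^e/s$.

**Lemma 6.** Let $c\ge0$ be an integer and $\delta=b^{-c-2}$. If $S\subseteq V$ and $|\partial S|\le c$, then for every $e\in\mathbb Z$,
$$\Big|\frac{|S|}n-\frac{b^e}s\Big|\ge b^e\delta-\frac{2c}n.\tag{A.1}$$

*Proof.* 1) Let $V_v$ be the vertex set of the subtree rooted at $v$. If $u$ is a child of $v$, then $\big||V_u|-|V_v|/b\big|\le1$. Hence $\big||V_v|-nb^{-i}\big|\le2$ when $v$ has depth $i$. Telescoping along paths from the root gives
$$\mathbf 1_S=\mathbf 1_S(\text{root})\,\mathbf 1_V+\sum_{v\ne\text{root}}\big(\mathbf 1_S(v)-\mathbf 1_S(\text{parent of }v)\big)\mathbf 1_{V_v}.$$
At most $c$ terms of the sum are nonzero. So $|S|/n$ is within $2c/n$ of a sum $a$ of at most $c+1$ numbers $\pm b^j$ with $j\in\mathbb Z$.

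2) The function $\varphi(y)=\sum_{i=0}^{c+1}\langle b^iy\rangle$ is subadditive. Since $b\equiv1\pmod s$ and $\sum_{i\ge1}b^{-i}=1/s$, it satisfies
$$\varphi(1/s)=\frac{c+2}s,\qquad\varphi(\pm b^j)\le\frac1s,\qquad\varphi(y)\le\frac{b^{c+2}}s|y|.$$
Thus $\varphi(b^{-e}a)\le(c+1)/s$, and so $\varphi(1/s-b^{-e}a)\ge1/s$. It follows that $|1/s-b^{-e}a|\ge\delta$, which gives (A.1). ∎

We also use the following case of Baker's theorem [16, Theorem 3.1]. For fixed integers $\alpha,\beta\ge2$, there is a constant $C$ such that any nonzero number $q\ln\alpha-p\ln\beta$, with $p,q\in\mathbb Z$, has absolute value at least $\max\{2,|p|,|q|\}^{-C}$. The number $\tau=\log_bs\in(0,1)$ is irrational, because $s$ and $b$ are coprime. Hence there is an integer $A=A(s)\ge1$ with
$$\langle q\tau\rangle\ge(2q)^{-A}\qquad\text{for all integers }q\ge1.\tag{A.2}$$

*Proof of Lemma 5.* For (ii), apply (A.1) with $e=0$ and $c=|\partial S|$. It gives $n\le2c\,b^{c+2}\le b^{2c+2}$, as required.

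For (i), put $c=\max_j|\partial S_j|$, $\delta=b^{-c-2}$ and $\ell=\log_sn$. We must show that $\chi=\mathcal O(c+1)$. This is clear if $n\le b^{4c+6}$, so assume that $n>b^{4c+6}$. In particular $L\ge2$. Define $u_i$ by
$$|S_{L-i}|=n\,s^{u_i-i},\qquad0\le i<L.$$
The hypotheses say that
$$0=u_0\le u_1\le\dots\le u_{L-1}\le\Delta.$$

1) *The first split.* Suppose that $\Delta\le1$. Then $|S_{L-1}|/n-1/s=(s^{u_1}-1)/s$ lies in $[0,\Delta]$. By (A.1) with $e=0$, we have $\delta\le\Delta+2c/n$. Since $1+2c\le b^c$, this gives
$$\min\{n,1/\Delta\}\le b^{2c+2}.\tag{A.3}$$

2) *A forbidden arc.* For every $\Delta$, we claim that
$$\langle\tau(1+u_i-i)\rangle>\delta/2\qquad\text{for }0\le i\le\ell/2.\tag{A.4}$$
Suppose instead that $\tau(1+u_i-i)=e+\theta$, with $e\in\mathbb Z$ and $|\theta|\le\delta/2$. Then $r:=|S_{L-i}|/n$ equals $b^{e+\theta}/s$.

Since $|b^\theta-1|\le s|\theta|$, we have $|r-b^e/s|\le b^e\delta/2$. So (A.1) gives $b^e\le4c/(n\delta)$. Also $r\le b^e$, because $b^\theta\le\sqrt b\le s$. Therefore
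$$|S_{L-i}|\le4c/\delta\le b^{2c+3}<\sqrt n.$$
This contradicts $|S_{L-i}|\ge ns^{-i}\ge\sqrt n$, and proves (A.4).

3) *Avoiding the arc uses up $\Delta$.* Put $H=4/\delta$ and $Q=H(2H)^A$, which are integers. By Dirichlet's approximation theorem and (A.2), there is an integer $1\le q\le H$ with
$$(2H)^{-A}\le\langle q\tau\rangle\le1/H.$$
The points $jq\tau$, for $0\le j\le(2H)^A$, thus go at least once around $\mathbb R/\mathbb Z$ in steps of length at most $1/H$.

Let $i_0\ge0$ be an integer with $i_0+Q\le\ell/2$. By the preceding observation, some integer $i\in[i_0,i_0+Q]$ satisfies
$$\langle\tau(1+u_{i_0}-i)\rangle\le1/H=\delta/4.$$
Comparison with (A.4) gives $\tau(u_i-u_{i_0})>1/H$, and hence $u_{i_0+Q}-u_{i_0}>1/H$. Summing over $i_0=0,Q,2Q,\dots$, we obtain $\Delta\ge\lfloor\ell/(2Q)\rfloor/H$. Consequently
$$L=\ell+\Delta\le2Q(H\Delta+1)+\Delta\le5QH\max\{1,\Delta\}.\tag{A.5}$$

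4) *Conclusion.* If $\Delta\ge1$, then (A.5) gives $L/\Delta\le5QH$. If $\Delta<1$, then (A.3) and (A.5) give
$$\min\{n,L/\Delta\}\le L\min\{n,1/\Delta\}\le5QH\,b^{2c+2}.$$
Since $H=4b^{c+2}$ and $Q=H(2H)^A$, both cases give $\chi=\mathcal O(c+1)$. ∎
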